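\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}

\title{\bf On the Time, Memory and Query Complexity of\\ High-Accuracy Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time and the memory needed to solve the multimarginal optimal transport (MOT) problem between $m\ge3$ distributions on $n$ points, given read-only access to an arbitrary cost tensor $C$. Let $\varepsilon$ be the tolerance, $\kappa=\max\{2,\|C\|_\infty/\varepsilon\}$ and $L=\log(mn\kappa)$. First, we give a Las Vegas algorithm that returns a sparse, exactly feasible, $\varepsilon$-approximate plan using only $n(mL)^{O(1)}$ words of memory, although the problem has $n^m$ variables. Its expected number of arithmetic operations is
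\[
O\big(n^m\log(m\kappa)\log(mn\log\kappa)\big)+n^3(mL)^{O(1)}.
\]
The leading term contains \emph{no power of $m$ or of $1/\varepsilon$}. This improves on the bounds $\Ot(m^3n^m\kappa^2)$ and $\Ot(m^3n^{m+1/3}\kappa^{4/3})$ of \citet{Lin}, and on the best known bounds $\Ot(m^2n^m\kappa)$ and $\Ot(\mathrm{poly}(m)n^{m+1/2})$, which place no limit on memory. Second, we show that $O(\sqrt{mn^{m+1}}\,L^4)$ quantum queries to $C$ suffice. This replaces a factor $\kappa^3$ in the best known bound by a polylogarithm and, for fixed $m$, matches the known lower bound up to logarithmic factors. Both results come from averaging the iterates of a cutting plane method, so that each entry of $C$ needs to be inspected only polylogarithmically often.
\end{abstract}

\section{Introduction}
In the multimarginal optimal transport (MOT) problem, one is given $m$ probability distributions and a cost for every $m$-tuple of support points, and one seeks the cheapest joint distribution with these marginals. When each distribution has $n$ support points, this is a linear programming (LP) problem with $n^m$ variables and $mn$ equality constraints. An optimal vertex has at most $mn$ nonzero entries. Thus the answer is exponentially smaller than the problem, and in applications so is the description of the cost.

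\begin{example}
For the free-support Wasserstein barycenter \citep{AC}, the cost of a tuple is the weighted variance of its $m$ points. Any entry can be computed on demand, so the tensor need not be stored. A solver that keeps one number per variable loses this advantage: \citet{Lin} report that a commercial LP solver exhausts its memory on three MNIST images.
\end{example}

For a general cost, nearly $n^m$ entries have to be read \citep{Aug}. We ask whether high accuracy can be reached in essentially that much time, with essentially no more memory than the answer occupies.

\paragraph{Algorithms for the OT problem.} For $m=2$, the Sinkhorn algorithm runs in near-linear time at fixed accuracy \citep{AWR}. \citet{AJJST} obtain $\Ot(n^2\kappa)$ operations with $O(n)$ memory, where $\kappa=\max\{2,\|C\|_\infty/\varepsilon\}$. \citet{BLN} obtain $\Ot(n^2)$ operations at high accuracy by an interior-point method whose data structures store the whole bipartite graph. The latter result uses the flow structure of the problem, which the standard LP lacks when $m\ge3$ \citep{Lin}.

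\paragraph{Algorithms for the MOT problem.} Table~\ref{tab} lists the bounds known to us. Those that are near-linear in $n^m$ are polynomial in $\kappa$ and at least quadratic in $m$. The closest work is that of \citet{Aug}, who prove the best such bound, and who also observe that the method of \citet{LS} reaches high accuracy at the price of a factor $\mathrm{poly}(m)\sqrt n$. High accuracy in polynomial memory is available from the streaming interior-point method of \citet{LSZ}, which makes about $\sqrt{mn}$ passes over $C$ and stores $mn\times mn$ matrices. It is also available from cutting plane methods on the dual problem \citep{AB}, which for a general cost make one pass per cut.

\begin{table}[t]\centering
\begin{tabular}{ll}\toprule
Algorithm & Arithmetic operations\\\midrule
Multimarginal Sinkhorn \citep{Lin} & $\Ot(m^3n^m\kappa^2)$\\
Accelerated Sinkhorn \citep{Lin} & $\Ot(m^3n^{m+1/3}\kappa^{4/3})$\\
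Alternating minimization \citep{Tup} & $\Ot(m^3n^{m+1/2}\kappa)$\\
Box--simplex game \citep{Aug} & $\Ot(m^3n^m\kappa)$\\
Packing, randomized \citep{Aug} & $\Ot(m^2n^m\kappa)$\\
Interior point, randomized \citep{LS} & $\Ot(\mathrm{poly}(m)\,n^{m+1/2})$\\\midrule
Theorem~\ref{thm:main}, randomized & $O(n^m\log(m\kappa)\log(mn\log\kappa))+n^3(mL)^{O(1)}$\\\bottomrule
\end{tabular}
\caption{Complexity of approximating MOT with a general cost; $L=\log(mn\kappa)$.}\label{tab}
\end{table}

\paragraph{Contribution.} Our results hold for all $m\ge3$, all cost tensors and all marginals.
\begin{enumerate}
\item We solve the MOT problem to high accuracy in near-linear time with $n(mL)^{O(1)}$ words of memory (Theorem~\ref{thm:main}). The exponent of $n$ in the memory bound is one for every $m$.
\item In the leading term of the running time, the same algorithm spends only two logarithmic factors per entry of $C$. Since $\log(n^m)=m\log n$, this is stronger than a bound of the form $n^m\,\mathrm{polylog}(n^m\kappa)$. It removes the factor $m^3$ that \citet{Lin} regarded as inherent to their technique.
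\item We show that $O(\sqrt{mn^{m+1}}\,L^4)$ quantum queries suffice (Theorem~\ref{thm:quantum}), compared with $\Ot(m^4\sqrt{n^{m+1}}\kappa^3)$ in \citet{Aug}.
\end{enumerate}
Several ingredients are borrowed. Section~\ref{sec:cuts} is a version of the method of \citet{AV}, with an accuracy certificate in the spirit of \citet{NOR}. Moving a feasible point toward an infeasible proposal is the idea behind in-out separation \citep{BN} and projective cutting planes \citep{Por}. Revisiting a constraint only when a sketch shows that its slack may have changed, while hiding the sketch from the iterates, is a theme of \citet{BLSS}. We also use Cauchy sketches \citep{Ind} and Poisson thinning \citep{LSh}. What we believe to be new is the random stopping rule of Section~\ref{sec:avg}. It keeps every slack above a quantity determined by the proposals alone, so that nothing has to be remembered about the vast majority of the entries.

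\paragraph{Organization.} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:cuts} gives the cutting plane subroutine. Section~\ref{sec:avg} presents the averaging algorithm as a random process in continuous time. Section~\ref{sec:impl} simulates this process and proves the main theorems. Section~\ref{sec:concl} concludes.

\paragraph{Notation.} We assume $m\ge3$ and $n\ge2$, and put $N=n^m$, $d=mn$ and $L=\log(d\kappa)$. Elements $x\in[n]^m$ are called tuples. The $k$-th marginal of a tensor $X$ is $r_k(X)$, and its nonzero entries are its atoms. We write $\|v\|_A=(v^\top Av)^{1/2}$ and $t_\pm=\max\{\pm t,0\}$. All constants in $O(\cdot)$ are absolute, and $\Ot(\cdot)$ hides powers of $L$.

\section{Preliminaries}\label{sec:prelim}
In this section, we recall the primal and dual problems, specify the model of computation, and record a sparse rounding scheme.

\subsection{Linear programming representation and its dual form}
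Given probability vectors $r_1,\dots,r_m\in\R^n$ and a nonnegative tensor $C$, a \emph{plan} is a tensor $X\ge0$ with $r_k(X)=r_k$ for all $k$. Let $\mathrm{OPT}$ be the minimum of $\langle C,X\rangle$ over all plans.

\begin{definition}
A plan $X$ is \emph{$\varepsilon$-approximate} if $\langle C,X\rangle\le\mathrm{OPT}+\varepsilon$.
\end{definition}

After dividing by $\|C\|_\infty$, we assume that $0\le C\le1$ and aim for error $1/\kappa$. Let $r\in\R^d$ be the concatenation of the marginals. For a tuple $x$, let $a_x\in\{0,1\}^d$ be the concatenation of the unit vectors indexed by $x_1,\dots,x_m$. We call $p\in\R^d$ a \emph{potential} and write $p(x)=a_x^\top p$. A potential \emph{violates} $x$ if $p(x)>C_x$, and is \emph{feasible} if it violates no tuple. Every plan satisfies $\sum_xX_x\,p(x)=r^\top p$, so
\begin{equation}\label{eq:weak}
r^\top p\le\mathrm{OPT}\quad\text{for every feasible }p.
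\end{equation}
If $r=a_x$ for some $x$, there is only one plan. We exclude this case.

\subsection{Model of computation}
As in the works in Table~\ref{tab}, we count exact operations on real numbers. Arithmetic, comparisons, logarithms, square roots, and drawing a uniform (real or integer), exponential or Cauchy variable each cost one operation. A word holds a real number or the address of an entry of $C$. Reading an entry costs one operation. The tensor $C$ is read-only and is not counted as memory. We use the following standard facts.
\begin{enumerate}
\item[(F1)] Conjugate gradient solves a positive definite $d\times d$ system exactly with $d$ matrix--vector products, $O(d^2)$ further operations and $O(d)$ further words.
\item[(F2)] A range tree on $Q$ points of $\R^3$ can be built with $O(Q\log^3Q)$ operations and words. In $O(\log^3Q)$ operations, it returns the points in a given axis-parallel box as a disjoint union of contiguous pieces of stored arrays \citep{Ben}.
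\item[(F3)] If $\xi_1,\xi_2,\dots$ are independent standard Cauchy variables, then a finite sum $\sum_tc_t\xi_t$ has the law of $(\sum_t|c_t|)\xi_1$. Moreover, $\PP(|\xi_1|\le s)=\frac2\pi\arctan s$.
\end{enumerate}

\subsection{Rounding scheme}
The next lemma is the rounding scheme of \citet{AWR} and \citet{Lin}, with a greedy completion in place of the rank-one one, as in \citet{Aug}.

\begin{lemma}\label{lem:round}
Let $\mu\ge0$ have total mass one and $M$ atoms. In $O(m(M+d))$ operations, and without reading $C$, one can find a plan with at most $M+d$ atoms and cost at most $\langle C,\mu\rangle+\sum_k\|r_k(\mu)-r_k\|_1$.
\end{lemma}
\begin{proof}
For $k=1,\dots,m$, scale down to its target mass every slice in direction $k$ that exceeds it. Entries only decrease, so step $k$ removes mass at most $\|r_k(\mu)-r_k\|_1$. The $m$ vectors of deficits are now nonnegative, and each sums to the removed mass. While they are nonzero, choose in each marginal the first point with positive deficit, and put the smallest of these $m$ deficits on the resulting tuple. Each such step exhausts one of the $d$ deficits, and the added mass costs at most one per unit.
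\end{proof}

\section{Cutting Planes at a Fixed Level}\label{sec:cuts}
In this section, we describe a deterministic subroutine that proposes potentials of a prescribed value $\alpha\in[-1,1]$. If each proposal is answered by a tuple that it violates, the subroutine soon produces a plan of cost about $\alpha$. The method follows \citet{AV}. We give a full analysis because we need its memory bound and its primal output.

\subsection{Algorithmic procedure}
For $y\in[-1,1]^d$, let $q[y]=y+m^{-1}(\alpha-r^\top y)\one$. Since $r^\top\one=m$ and $\|a_x-r\|_1\le2m$,
\begin{equation}\label{eq:q}
r^\top q[y]=\alpha,\qquad q[y](x)=\alpha+(a_x-r)^\top y,\qquad |q[y](x)|\le2m+1.
\end{equation}
Algorithm~\ref{alg:cuts} keeps a point $y$ and a set of constraints $e$ with positive slacks $s_e=b_e-v_e^\top y$. These are the $2d$ permanent box constraints, with slacks $1\pm y_i$, and a list of \emph{cuts} in order of creation. Each cut has $v_e=a_{x_e}-r\ne0$ for a tuple $x_e$, and carries a \emph{mark} $\bar s_e$. It is \emph{stale} if $s_e>2\bar s_e$. Summing over all constraints, we put
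\[
F=-\sum_e\log s_e,\qquad \nabla F=\sum_e\frac{v_e}{s_e},\qquad H=\sum_e\frac{v_ev_e^\top}{s_e^2},\qquad \nu=\|\nabla F\|_{H^{-1}}.
\]
The box constraints alone contribute at least $I$ to $H$. A Newton step replaces $y$ by $y+\Delta$, where $\Delta=-H^{-1}\nabla F$. With $u_e=v_e^\top\Delta/s_e$ and $z_e=(1+u_e)/s_e$, we have
\begin{equation}\label{eq:z}
\|u\|_2=\nu,\qquad \sum_ez_ev_e=\nabla F+H\Delta=0.
\end{equation}
Finally, let $\delta=(d\kappa)^{-c}$ for a large enough absolute constant $c$.

\begin{algorithm}[t]\small
\caption{\textsc{LevelCuts}$(\alpha)$}\label{alg:cuts}
\begin{algorithmic}
\STATE \textbf{Initialization:} $y=0$ and no cuts.
\WHILE{every cut has slack larger than $\delta$}
\IF{some cut is stale}
\STATE Let $e$ be the oldest stale cut. If $\|v_e\|_{H^{-1}}\ge s_e/10$, \emph{refresh} it by setting $\bar s_e=s_e$. Otherwise \emph{delete} it and take one Newton step.
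\ELSE
\STATE Propose $q[y]$ and receive a tuple $x$ that it violates.
\STATE \emph{Add} a cut with $v_e=a_x-r$, choosing $b_e$ so that $s_e=\bar s_e=10\|v_e\|_{H^{-1}}$, with $H$ computed before the addition. Take one Newton step.
\ENDIF
\ENDWHILE
\STATE Let $\mu$ be the probability tensor that puts mass proportional to $z_e$ on $x_e$ for each cut $e$.
\STATE \textbf{Output:} the rounding of $\mu$ given by Lemma~\ref{lem:round}.
\end{algorithmic}
\end{algorithm}

\subsection{Technical lemmas}
The first lemma shows that $y$ stays near the analytic center.

\begin{lemma}\label{lem:newton}
We have $\nu\le0.1$ whenever the loop condition is tested. Each Newton step multiplies every slack by a factor in $[0.7,1.3]$ and decreases $F$ by at most $0.09$.
\end{lemma}
\begin{proof}
Initially $\nu=0$. An addition or deletion changes $\nabla F$ by a vector of $H^{-1}$-norm at most $0.1$, and the new Hessian is at least $0.99H$. Hence $\nu\le0.3$ before the Newton step. The new slacks are $s_e'=s_e(1-u_e)$, where $|u_e|\le0.3$. By Eq.~\eqref{eq:z}, the new gradient is
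\[
\sum_e\frac{v_e}{s_e'}(1-s_e'z_e)=\sum_e\frac{v_e}{s_e'}u_e^2.
\]
Its norm with respect to the new inverse Hessian is the length of an orthogonal projection of the vector $(u_e^2)_e$, so it is at most $\nu^2\le0.09$. By convexity, $F(y+\Delta)\ge F(y)+\nabla F^\top\Delta=F(y)-\nu^2$.
\end{proof}

The second lemma bounds the number of cuts and the number of iterations.

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:cuts} holds $O(d\log(d/\delta))$ cuts at any time and performs $O(d\log^2(d/\delta))$ iterations.
\end{lemma}
\begin{proof}
Consider a moment at which the loop condition is tested and holds, and let $M$ be the number of cuts. It suffices to prove both bounds at such a moment.

For a cut $e$, let $A_e=I+\sum_fv_fv_f^\top/\bar s_f^2$, where $f$ ranges over the cuts older than $e$. We claim that $\|v_e\|_{A_e^{-1}}\ge\bar s_e/20$. When $\bar s_e$ is set, no older cut is stale. Thus $H\succeq A_e/4$ and $\bar s_e/10\le\|v_e\|_{H^{-1}}\le2\|v_e\|_{A_e^{-1}}$. Later refreshes and deletions only decrease $A_e$, which proves the claim.

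Every mark is at least $\delta/2$, since otherwise the loop would have ended, by Lemma~\ref{lem:newton}. Also $\|v_e\|_2^2\le2m$. Applying the matrix determinant lemma to the cuts in order of age gives
\[
\Big(1+\frac1{400}\Big)^M\le\det\Big(I+\sum_{\text{cuts}}\frac{v_ev_e^\top}{\bar s_e^2}\Big)\le\Big(1+\frac{8mM}{\delta^2}\Big)^d,
\]
and hence $M=O(d\log(d/\delta))$.

To count iterations, consider
\[
\Psi=F+\sum_{\text{cuts}}\log\bar s_e=-\sum_{i=1}^d\log(1-y_i^2)+\sum_{\text{cuts}}\log\frac{\bar s_e}{s_e},
\]
which starts at zero. A refresh or deletion, with its Newton step if any, increases $\Psi$ by at least $\log2-0.09\ge0.6$. An addition, with its Newton step, decreases $\Psi$ by at most $0.09$. If there have been $R$ refreshes and deletions, then there have been at most $R+M$ additions, so $\Psi\ge0.5R-0.09M$.

It remains to bound $\Psi$ from above. A cut is created with slack at most $10\sqrt{2m}$, and its slack varies by at most $4m$ over the box. So $\bar s_e/s_e\le14m/\delta$. Next take coordinate $i$ of $\sum_ez_ev_e=0$, and use $0.9\le z_es_e\le1.1$ and $\|v_e\|_\infty\le1$. This gives $0.9/(1-|y_i|)\le1.1(1+M/\delta)$. Therefore $\Psi=O((M+d)\log(d/\delta))$, and the number of iterations is at most $2R+M=O(d\log^2(d/\delta))$.
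\end{proof}

\subsection{Main result}
\begin{theorem}\label{thm:cuts}
Whatever violated tuples it receives, Algorithm~\ref{alg:cuts} stops after at most $T_0=O(dL^2)$ proposals. It returns a plan with $O(dL)$ atoms and cost at most $\alpha+1/(4\kappa)$. It uses $O(md^3L^3)$ operations and $O(mdL)$ words, and does not read $C$.
\end{theorem}
\begin{proof}
Each iteration solves $O(1)$ systems in $H$. A product with $H$ costs $O(mdL)$, because each $a_{x_e}$ has $m$ nonzero entries and the terms involving $r$ can be collected. So the resource bounds follow from Lemma~\ref{lem:count} and (F1).

Suppose that there are $M$ cuts at termination. By Eq.~\eqref{eq:z}, the function $y'\mapsto\sum_ez_e(b_e-v_e^\top y')$ is constant, and its value at $y$ is at most $1.1(M+2d)$. For $y'\in[-1,1]^d$, the box terms are nonnegative and may be dropped. Some cut has slack at most $\delta$, so $Z=\sum_{\text{cuts}}z_e\ge0.9/\delta$. Dividing by $Z$ and maximizing over $y'\in[-1,1]^d$ yields
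\[
\frac1Z\sum_{\text{cuts}}z_eb_e+\sum_k\|r_k(\mu)-r_k\|_1\le2(M+2d)\delta\le\frac1{4\kappa},
\]
where the last step holds for large $c$ by Lemma~\ref{lem:count}. When the cut $e$ was created, Eq.~\eqref{eq:q} gave $b_e>v_e^\top y=q[y](x_e)-\alpha>C_{x_e}-\alpha$. The first term on the left is thus at least $\langle C,\mu\rangle-\alpha$, and Lemma~\ref{lem:round} completes the proof.
\end{proof}

\section{Multimarginal Averaging Algorithm}\label{sec:avg}
Answering every proposal by a scan of $C$ would cost about $dN$ operations. In this section, we avoid these scans by making progress also while no violated tuple has been found. We define the algorithm as a random process, and defer its simulation to Section~\ref{sec:impl}.

\subsection{Algorithmic procedure}
Let
\[
B=\lceil\log_{4/3}(2\kappa)\rceil,\qquad T=BT_0=O(dL^3),\qquad \lambda=\log(1+10T),\qquad D=4m+2.
\]
Algorithm~\ref{alg:avg} keeps a clock $w\ge1$ and a vector $P_w\in\R^d$. While $q$ is the current proposal, $P_w$ moves with velocity $q$. Thus $p_w=P_w/w$ is a weighted average of the initial potential and the proposals. The scaled slack of a tuple and its derivative are
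\[
S_w(x)=wC_x-P_w(x),\qquad \dot S_w(x)=C_x-q(x).
\]
As the clock advances, each tuple \emph{rings}, independently of the others, at the rate
\begin{equation}\label{eq:rate}
\rho_w(x)=\lambda\,\frac{(q(x)-C_x)_+}{S_w(x)}.
\end{equation}
A \emph{stage} is one iteration of the outer loop, and a \emph{round} is the treatment of one proposal.

\begin{algorithm}[t]\small
\caption{\textsc{MultiAverage}$(C,r,\kappa)$}\label{alg:avg}
\begin{algorithmic}
\STATE \textbf{Initialization:} $w=1$, $P_1=-\one/m$, $U=1$, an empty list $\mathcal R$, and any plan $X$ with $O(d)$ atoms.
\WHILE{$\Gamma:=U-r^\top p_w>1/\kappa$}
\STATE Set $\bar w=w$, $\bar p=p_w$ and $\alpha=U-\Gamma/2$. Start a new copy of \textsc{LevelCuts}$(\alpha)$.
\FOR{each proposal $q$ of this copy}
\STATE \textbf{Step 1.} If $q$ violates a tuple of $\mathcal R$, answer with the first such tuple and end the round.
\STATE \textbf{Step 2.} Otherwise advance the clock until a tuple $x$ rings or $w=2\bar w$.
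\STATE \textbf{Step 3.} In the first case, append $x$ to $\mathcal R$ and answer with $x$. In the second case, end the stage.
\ENDFOR
\STATE If the copy has returned a plan, store it in $X$ and set $U=\alpha+1/(4\kappa)$.
\ENDWHILE
\STATE \textbf{Output:} $X$ and $p_w$.
\end{algorithmic}
\end{algorithm}

\paragraph{Comments on algorithmic scheme.} The rate in Eq.~\eqref{eq:rate} depends on $C_x$, so we cannot afford to evaluate it for all tuples. We will bound it using only the proposals. During a round, let $h=q-\bar p$. Let $V(x)$ start at zero, grow with speed $|h(x)|$ as the clock advances, and be halved at the end of every stage. Put $\sigma(x)=1+V(x)$. Since $\bar p$ is an average of $P_1$ and earlier proposals, Eq.~\eqref{eq:q} gives $|h(x)|\le D$.

\subsection{Technical lemmas}
The first lemma establishes termination and correctness.

\begin{lemma}\label{lem:term}
Algorithm~\ref{alg:avg} has at most $B$ stages and $T$ rounds, keeps $w\le2^B$, and ends with $\langle C,X\rangle\le r^\top p_w+1/\kappa$. This holds for any ringing mechanism under which only violated tuples ring. With the rates in Eq.~\eqref{eq:rate}, almost surely $S_w>0$ throughout, and $X$ is $(1/\kappa)$-approximate.
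\end{lemma}
\begin{proof}
Initially $r^\top p_w=-1$ and $\Gamma=2$. In a stage, $\alpha=r^\top\bar p+\Gamma/2$, and $r^\top p_w$ moves monotonically toward $\alpha$. If the clock doubles, $r^\top p_w$ has increased by $\Gamma/4$. Otherwise \textsc{LevelCuts} has stopped, and $U$ decreases by $\Gamma/2-1/(4\kappa)\ge\Gamma/4$. So every level $\alpha$ lies in $[-1,1]$, and the gap after a stage is at most $3\Gamma/4$. Theorem~\ref{thm:cuts} bounds the rounds in each stage and maintains $\langle C,X\rangle\le U$.

For the last claim, note that $S_1\ge1$. If $S_w(x)$ decreases during a round that starts at $w_0$, then its rate integrates to $\lambda\log(S_{w_0}(x)/S_w(x))$. This diverges as $S_w(x)\to0$, so almost surely the round ends before $S_w(x)$ vanishes. Hence $p_w$ is feasible, and Eq.~\eqref{eq:weak} applies.
\end{proof}

The second lemma bounds the integral $\Lambda(x)=\int\rho_w(x)\,dw$ over the whole run. A plain union bound would need $\lambda\ge\log N$ and would cost a factor $m$. We use instead that few tuples ever ring.

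\begin{lemma}\label{lem:hazard}
With probability at least $0.9$, we have $\Lambda(x)\le\lambda$ for all tuples $x$.
\end{lemma}
\begin{proof}
Once $x$ has rung, it belongs to $\mathcal R$, and the clock never again advances under a proposal that violates $x$. Its rate is zero from then on. We may therefore realize the process with independent standard exponential variables $E_x$, letting $x$ ring when its integrated rate reaches $E_x$.

Fix $x$, and run the process with $E_x$ replaced by $\infty$. Let $\Lambda^\circ$ be the integrated rate of $x$ in this run; if $S_w(x)$ reaches zero, stop and put $\Lambda^\circ=\infty$. Then $\Lambda^\circ$ is independent of $E_x$. The two runs agree until $x$ rings, so $\Lambda(x)=\min\{E_x,\Lambda^\circ\}$, and $x$ rings if $E_x<\Lambda^\circ$. Consequently,
\[
\PP(\Lambda(x)>\lambda)=e^{-\lambda}\,\PP(\Lambda^\circ>\lambda),\qquad
\PP(x\text{ rings})\ge(1-e^{-\lambda})\,\PP(\Lambda^\circ>\lambda).
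\]
At most $T$ tuples ring in any run. Summing over $x$ gives $\sum_x\PP(\Lambda(x)>\lambda)\le T/(e^\lambda-1)=0.1$.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{thm:rate}
With probability at least $0.9$, all tuples $x$ satisfy
\begin{equation}\label{eq:dom}
\rho_w(x)\le12\lambda\,\frac{|h(x)|}{\sigma(x)}
\end{equation}
at all times. Moreover, in every run and for every $x$,
\begin{equation}\label{eq:total}
\int\frac{|h(x)|}{\sigma(x)}\,dw=O(\log(m\kappa)).
\end{equation}
\end{theorem}
\begin{proof}
Fix $x$ and omit it from the notation. On the event of Lemma~\ref{lem:hazard}, we have $\int(\dot S_u)_-/S_u\,du\le1$. Hence $S_u\le eS_w$ whenever $u\le w$, and so $\int_1^w(\dot S_u)_-\,du\le eS_w$. Since $S_1\ge1$,
\[
1+\int_1^w|\dot S_u|\,du\le S_w+2\int_1^w(\dot S_u)_-\,du\le(1+2e)S_w.
\]
In a stage that starts at $\bar w$, we have $h=-\dot S_u+S_{\bar w}/\bar w$. The stage lasts at most $\bar w$, so the second term integrates to at most $S_{\bar w}\le eS_w$. The stages enter $V$ with weights $1,\frac12,\frac14,\dots$, starting from the current one. Therefore
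\[
\sigma\le(1+2e)S_w+2eS_w\le12S_w.
\]
Feasibility of $\bar p$ gives $(q(x)-C_x)_+\le|h|$, and Eq.~\eqref{eq:dom} follows.

Within a stage, $|h|/\sigma$ is the derivative of $\log\sigma$. This logarithm starts at zero, drops by at most $\log2$ at the end of each stage, and never exceeds $\log(1+D2^B)$. So the integral in Eq.~\eqref{eq:total} is at most $B\log2+\log(1+D2^B)$.
\end{proof}

\section{Implementing the Averaging Algorithm in Small Memory}\label{sec:impl}
In this section, we simulate \textbf{Step 2} of Algorithm~\ref{alg:avg}. We estimate $V$ by sketches, draw tuples at the rate suggested by Eq.~\eqref{eq:dom}, and thin these draws to the exact rate $\rho$. Exactness matters, because it prevents later proposals from depending on the sketches.

\subsection{Algorithmic procedure}
\paragraph{Sketches.} Let $K=\lceil8\log(10NT)\rceil=O(mL)$. We keep $2K$ vectors $g_i,g_i'\in\R^d$, $i\in[K]$, which are initially zero. After a round of duration $\tau$, we add $\xi\tau h$ to each of them, with a fresh standard Cauchy variable $\xi$ for each vector. At the end of a stage we halve them all.

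\paragraph{Epochs and sampling rates.} Let $t_0=0$ and $t_j=2^{j-1}/(DT)$ for $j\ge1$. \emph{Epoch} $j$ of a round consists of the elapsed times in $(t_j,t_{j+1}]$, truncated at $w=2\bar w$. A round has $O(L)$ epochs. In epoch $j$ we use the function
\[
f(a,b,b')=\frac{|a|}{1+\max\{|b|,|b'|\}+t_j|a|},\qquad (a,b,b')\in[-D,D]\times\R^2.
\]
Cut each axis at the points $\pm2^k$ with $|k|\le k_0:=B+\lceil\log_2D\rceil$. This divides the domain into $O(L^3)$ boxes. Let $\hat f$ be equal on each box to the supremum of $f$ over that box. Then
\begin{equation}\label{eq:f}
f\le\hat f\le4f+2^{-B}.
\end{equation}
Indeed, $f\le2^{-B}$ on the boxes where $|a|\le2^{-k_0}$ or $\max\{|b|,|b'|\}\ge2^{k_0}$. On every other box, the numerator and the denominator each vary by a factor of at most two. We define
\[
\phi_i(x)=\frac{120\lambda}{K}\,\hat f\big(h(x),g_i(x),g_i'(x)\big).
\]
An index $i$ is \emph{valid} for $(x,w)$ if $S_w(x)>0$ and $\phi_i(x)\ge2\rho_w(x)/K$. Let $G_w(x)$ be the number of valid indices. At future times, these quantities are computed as if the current round were still running.

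Each epoch is simulated by repeating Algorithm~\ref{alg:pass} until a tuple rings or the epoch is over. We call one execution of it a \emph{trial}.

\begin{algorithm}[t]\small
\caption{\textsc{Trial}}\label{alg:pass}
\begin{algorithmic}
\STATE \textbf{Step 1.} For all $i$ and $x$, draw \emph{candidates} $(i,x,w)$ from fresh independent Poisson processes of rate $\phi_i(x)$ on the rest of the epoch.
\STATE \textbf{Step 2.} A candidate \emph{survives} with probability $2\rho_w(x)/(K\phi_i(x))$ if $i$ is valid for $(x,w)$, and with probability zero otherwise. Keep only the earliest survivor.
\STATE \textbf{Step 3.} If there is none, advance the clock to the end of the epoch. If it is $(i,x,w)$, advance the clock to $w$ and let $x$ ring with probability $\min\{1,K/(2G_w(x))\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Technical lemmas}
The first lemma shows that a trial need not visit all tuples. Let $Q=\lceil nm^3L^{11}\rceil$, so that $\log Q=O(L)$.

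\begin{lemma}\label{lem:pass}
A trial can be carried out in $n(mL)^{O(1)}$ words. It takes $O(1)$ operations per candidate and $O(m^2L^7(nQ+N/Q))$ further operations.
\end{lemma}
\begin{proof}
Let $\ell\le m$ be the least integer with $n^\ell\ge Q$, or $\ell=m$ if there is none. In both cases $n^\ell\le nQ$. Write a tuple as a prefix in $[n]^{m-\ell}$ followed by a suffix in $[n]^\ell$. The value of any potential at the tuple is a prefix sum plus a suffix sum, and so is the address of the tuple.

Split the suffixes into $\lceil n^\ell/Q\rceil$ chunks of size at most $Q$. We process one chunk and one index $i$ at a time. Build the range tree (F2) on the triples of suffix sums of $(h,g_i,g_i')$. With each suffix, store its address and its sums for $q$ and for the current vector $P$.

Now loop over all prefixes and all $O(L^3)$ boxes. Translate the box by minus the prefix sums of $(h,g_i,g_i')$, and query the tree. On each returned array piece, $\phi_i$ has a known constant value. We generate the candidates of this piece as one Poisson process, whose rate is that value times the length of the piece, and assign a uniform element of the piece to each arrival. The stored sums and one entry of $C$ then decide in $O(1)$ operations whether the candidate survives. Only the earliest survivor so far is retained.

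The remaining work, including one evaluation of $G_w(x)$, is
\[
O\big(K\,\lceil n^\ell/Q\rceil\,(Q+n^{m-\ell})\,mL^3\log^3Q\big)=O\big(m^2L^7(nQ+N/Q)\big).
\]
The memory holds one range tree and the sketches.
\end{proof}

To analyze the simulation, we introduce the \emph{corrected run}. It is Algorithm~\ref{alg:avg} implemented by trials, except that each tuple $x$ also rings, free of charge, at the auxiliary rate $\rho_w(x)(1-2G_w(x)/K)_+$. The actual run and the corrected run agree until the first auxiliary ring.

\begin{lemma}\label{lem:sim}
The corrected run has the ringing rates of Eq.~\eqref{eq:rate}. With probability at least $0.8$, it has no auxiliary ring. In expectation, it uses $O(TL)$ trials and $O(\lambda N\log(m\kappa))$ candidates.
\end{lemma}
\begin{proof}
Imagine that all $2KT$ Cauchy variables are drawn in advance, and condition on them. Each valid index produces survivors at $x$ at rate $2\rho_w(x)/K$, so survivors at $x$ arrive at rate $2G_w(x)\rho_w(x)/K$. Redrawing the candidates after the earliest survivor does not change their law, because Poisson processes have independent increments. Hence the trials make $x$ ring at rate $\rho_w(x)\min\{2G_w(x)/K,1\}$. Together with the auxiliary rate, this is exactly $\rho_w(x)$.

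Call the sequence of ringing times and tuples the \emph{trajectory}. It determines all proposals and all durations of rounds. Its conditional law does not involve the Cauchy variables, so it is independent of them.

Now condition on the trajectory instead. Fix a round and a tuple $x$, and let $V_0$ be the value of $V(x)$ at the start of the round. By (F3), the numbers $\max\{|g_i(x)|,|g_i'(x)|\}$, $i\in[K]$, are independent and distributed as $V_0\zeta$, where $\zeta$ is the larger absolute value of two independent standard Cauchy variables. We have
\begin{equation}\label{eq:zeta}
\PP(\zeta\le5)\ge\frac34,\qquad \EE\max\{1,1/\zeta\}\le1+\int_1^\infty s^{-2}\,ds=2,
\end{equation}
where the second bound uses $\PP(\zeta\le s)\le s^2$. Put $\theta_j(x)=|h(x)|/(1+V_0+t_j|h(x)|)$. This is the value of $|h(x)|/\sigma(x)$ at the start of epoch $j$, and that ratio does not increase during the round.

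\emph{Auxiliary rings.} If $\max\{|g_i(x)|,|g_i'(x)|\}\le5V_0$, then $\phi_i(x)\ge24\lambda\theta_j(x)/K$ in every epoch $j$. When Eq.~\eqref{eq:dom} holds, this makes $i$ valid for $x$ throughout the round. By Eq.~\eqref{eq:zeta} and Hoeffding's inequality, there are at least $K/2$ such indices for every round and tuple, except with probability $NTe^{-K/8}\le0.1$. With Theorem~\ref{thm:rate}, we conclude that $G_w(x)\ge K/2$ for all $x$ and at all times with probability at least $0.8$. On this event there is no auxiliary ring.

\emph{Trials and candidates.} Given the past, each trial is the last one of its epoch with probability at least $1/2$, because $G_w(x)\le K$. So an epoch that is entered has at most two trials in expectation, and there are $O(TL)$ in total. The rates $\phi_i$ are fixed when the epoch begins. Therefore the expected number of candidates is at most
\begin{equation}\label{eq:cand}
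2\,\EE\sum_{\text{epochs entered}}(t_{j+1}-t_j)\sum_x\sum_{i=1}^K\phi_i(x).
\end{equation}
The trajectory determines which epochs are entered. Given the trajectory, Eq.~\eqref{eq:f} and Eq.~\eqref{eq:zeta} bound the expectation of $\sum_i\phi_i(x)$ by $120\lambda(8\theta_j(x)+2^{-B})$.

For $j=0$ we have $t_1\theta_0(x)\le1/T$. If an epoch $j\ge1$ is entered, then epoch $j-1$ was completed. That epoch has length at least $(t_{j+1}-t_j)/2$, and $|h(x)|/\sigma(x)\ge\theta_j(x)$ on it. Summing over all rounds gives
\[
\sum_{\text{epochs entered}}(t_{j+1}-t_j)\,\theta_j(x)\le1+2\int\frac{|h(x)|}{\sigma(x)}\,dw,
\qquad
\sum_{\text{epochs entered}}(t_{j+1}-t_j)\le1+2^{B+1}.
\]
By Eq.~\eqref{eq:total}, the quantity in Eq.~\eqref{eq:cand} is $O(\lambda N\log(m\kappa))$.
\end{proof}

\subsection{Main results}
We are now in a position to bound time and memory simultaneously.

\begin{theorem}\label{thm:main}
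Let $m\ge3$, $\kappa=\max\{2,\|C\|_\infty/\varepsilon\}$ and $L=\log(mn\kappa)$. There is a randomized algorithm that returns a plan $X$ with $O(mnL)$ atoms and a feasible potential $p$ such that $\langle C,X\rangle\le r^\top p+\varepsilon$. In particular, $X$ is always $\varepsilon$-approximate. The algorithm uses $n(mL)^{O(1)}$ words of memory and, in expectation,
\[
O\big(n^m\log(m\kappa)\log(mn\log\kappa)\big)+n^3(mL)^{O(1)}
\]
arithmetic operations.
\end{theorem}
\begin{proof}
We first bound the expected work of the corrected run. Since $\lambda=O(\log(mn\log\kappa))$, Lemmas~\ref{lem:pass} and~\ref{lem:sim} show that the candidates account for the first term. The expected number of trials is $O(TL)=O(mnL^4)$, so the remaining work in trials is
\[
O\big(nm^3L^{11}(nQ+N/Q)\big)=O(nQ^2+N)=n^3(mL)^{O(1)}+O(N).
\]
The copies of \textsc{LevelCuts} take $O(Bmd^3L^3)$ operations by Theorem~\ref{thm:cuts}. Testing the proposals against $\mathcal R$ takes $O(mT^2)$, and updating the sketches takes $O(KdT)$. Each of these is $n^3(mL)^{O(1)}$. Let $W$ be the resulting bound on the expected work.

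The algorithm performs the actual run and aborts it after $10W$ operations. If the run finishes, the algorithm checks that $p_w$ is feasible. This takes $O(N)$ operations when the tuples are visited in lexicographic order with running partial sums. If the run is aborted or the check fails, the algorithm starts again.

By Lemma~\ref{lem:term} and Eq.~\eqref{eq:weak}, any output that passes the check is correct. By Lemma~\ref{lem:sim} and Markov's inequality, with probability at least $0.7$ the corrected run has no auxiliary ring and takes at most $10W$ operations. The actual run then coincides with it, and passes the check by Lemma~\ref{lem:term}. So the expected number of attempts is less than two.

The memory consists of one copy of \textsc{LevelCuts}, the plan $X$, the at most $T$ tuples of $\mathcal R$, $O(K)$ vectors in $\R^d$, and the workspace of Lemma~\ref{lem:pass}.
\end{proof}

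\begin{remark}
For $m\ge4$, the first term of the running time dominates as soon as $n^{m-3}$ exceeds a fixed power of $mL$. For fixed $n$ and $\kappa$, the bound is $O(n^m\log^2m)$. For fixed $m$, it is optimal up to powers of $L$, because every randomized algorithm must read $\Omega(n^m/\log^2n)$ entries even at small constant accuracy \citep{Aug}. The memory is within a factor $(mL)^{O(1)}$ of the size of the marginals themselves.
\end{remark}

Candidates are generated without looking at $C$, so the search among them can be accelerated by a quantum computer. A quantum query is an application of the map $|x,b\rangle\mapsto|x,b\oplus C_x\rangle$, where the entries have a finite binary representation. We use the theorem of \citet{DH}: the position of the minimum of $M$ values can be found with probability at least $1/2$ using $O(\sqrt M)$ quantum queries to these values. The best of $k$ repetitions is then wrong with probability at most $2^{-k}$.

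\begin{theorem}\label{thm:quantum}
Let $m\ge3$, $0\le C\le1$ and $\kappa\ge2$. With probability at least $2/3$, a $(1/\kappa)$-approximate plan with $O(mnL)$ atoms can be computed using $O(\sqrt{mn^{m+1}}\,L^4)$ quantum queries to $C$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sim} and Markov's inequality, there are bounds $\Pi=O(dL^4)$ and $\Sigma=O(NL^2)$ such that, with probability at least $0.75$, the corrected run has no auxiliary ring, at most $\Pi$ trials and at most $\Sigma$ candidates. We perform one actual run, and abort it if either bound is exceeded. By Lemma~\ref{lem:term}, it returns a $(1/\kappa)$-approximate plan with probability at least $0.75$.

In each trial, we list the candidates classically, together with the uniform variables that decide their survival. Give a candidate its time as value if it survives, and $+\infty$ otherwise. This value is a known function of a single entry of $C$. If trial $t$ has $M_t$ candidates, the earliest survivor can therefore be found with $O(\sqrt{M_t}\log\Pi)$ queries and error probability at most $1/(20\Pi)$. One more query reads its cost, which we store if the tuple joins $\mathcal R$. No other step reads $C$.

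The success probability is at least $0.7$. By the Cauchy--Schwarz inequality and $d\le N$, the number of queries is $O(\Pi+\sqrt{\Pi\Sigma}\,\log\Pi)=O(\sqrt{dN}\,L^4)$.
\end{proof}

\begin{remark}
For fixed $m$ and small constant accuracy, \citet{Aug} prove that $\Omega(\sqrt{n^{m+1}}/\log n)$ quantum queries are needed to output a plan with $n\,\mathrm{polylog}(n)$ atoms. Their algorithm matches this up to logarithmic factors when $\kappa\le\mathrm{polylog}(n)$. Theorem~\ref{thm:quantum} extends the match to $\kappa\le2^{\mathrm{polylog}(n)}$. It bounds queries only, and the accompanying classical work is still near-linear in $n^m$.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that the MOT problem with a general cost can be solved to high accuracy with memory near-linear in $n$, while the leading term of the running time exceeds $n^m$ by only two logarithmic factors. For fixed $m$, the same process determines the quantum query complexity at high accuracy up to logarithmic factors.

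Our results have limitations that suggest further work. First, the algorithm is randomized, whereas those of \citet{Lin} are deterministic. Second, the analysis assumes exact arithmetic, most notably in (F1), and gives no bound on bit complexity. Third, the powers of $mL$ in the memory bound and in the $n^3$ term are large and have not been optimized, and we have run no experiments. Finally, it remains open whether an exactly optimal plan can be found in time near-linear in $n^m$ for fixed $m\ge3$.

\begin{thebibliography}{99}\small
\bibitem[Agueh and Carlier(2011)]{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43:904--924, 2011.
\bibitem[Altschuler and Boix-Adser\`a(2023)]{AB} J.~M. Altschuler and E.~Boix-Adser\`a. Polynomial-time algorithms for multimarginal optimal transport problems with structure. \emph{Math. Program.}, 199, 2023. arXiv:2008.03006.
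\bibitem[Altschuler et~al.(2017)]{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{NeurIPS}, 2017.
\bibitem[Assadi et~al.(2022)]{AJJST} S.~Assadi, A.~Jambulapati, Y.~Jin, A.~Sidford, and K.~Tian. Semi-streaming bipartite matching in fewer passes and optimal space. In \emph{SODA}, 2022. arXiv:2011.03495.
\bibitem[Atkinson and Vaidya(1995)]{AV} D.~S. Atkinson and P.~M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. \emph{Math. Program.}, 69:1--43, 1995.
\bibitem[Augustino et~al.(2026)]{Aug} B.~Augustino, Y.~Sun, A.~Acharya, S.~Chakrabarti, J.~L. Kim, S.~H. Sureshbabu, and C.~Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513, 2026.
\bibitem[Ben-Ameur and Neto(2007)]{BN} W.~Ben-Ameur and J.~Neto. Acceleration of cutting-plane and column generation algorithms: Applications to network design. \emph{Networks}, 49:3--17, 2007.
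\bibitem[Bentley(1980)]{Ben} J.~L. Bentley. Multidimensional divide-and-conquer. \emph{Commun. ACM}, 23:214--229, 1980.
\bibitem[van~den Brand et~al.(2020a)]{BLN} J.~van~den Brand, Y.~T. Lee, D.~Nanongkai, R.~Peng, T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang. Bipartite matching in nearly-linear time on moderately dense graphs. In \emph{FOCS}, 2020. arXiv:2009.01802.
\bibitem[van~den Brand et~al.(2020b)]{BLSS} J.~van~den Brand, Y.~T. Lee, A.~Sidford, and Z.~Song. Solving tall dense linear programs in nearly linear time. In \emph{STOC}, 2020.
\bibitem[D\"urr and H{\o}yer(1996)]{DH} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
\bibitem[Indyk(2006)]{Ind} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 53:307--323, 2006.
\bibitem[Lee and Sidford(2019)]{LS} Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.
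\bibitem[Lewis and Shedler(1979)]{LSh} P.~A.~W. Lewis and G.~S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. \emph{Naval Res. Logist. Quart.}, 26:403--413, 1979.
\bibitem[Lin et~al.(2022)]{Lin} T.~Lin, N.~Ho, M.~Cuturi, and M.~I. Jordan. On the complexity of approximating multimarginal optimal transport. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:1910.00152.
\bibitem[Liu et~al.(2020)]{LSZ} S.~C. Liu, Z.~Song, H.~Zhang, L.~Zhang, and T.~Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106, 2020.
\bibitem[Nemirovski et~al.(2010)]{NOR} A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35:52--78, 2010.
\bibitem[Porumbel(2020)]{Por} D.~Porumbel. Projective cutting-planes. \emph{SIAM J. Optim.}, 30, 2020.
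\bibitem[Tupitsa et~al.(2020)]{Tup} N.~Tupitsa, P.~Dvurechensky, A.~Gasnikov, and C.~A. Uribe. Multimarginal optimal transport by accelerated alternating minimization. In \emph{IEEE CDC}, 2020.
\end{thebibliography}
\end{document}
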